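# Self-Concordant Integral Barriers for Linear Semi-Infinite Programs with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre showed by a planar example that integrating a scalar barrier over the constraints of a semi-infinite program need not give a self-concordant barrier function. We determine when it does, for strictly feasible linear programs with analytic data on a compact interval, $n\ge2$ variables, and no line in the feasible set. The feasible set must be bounded and satisfy two explicit conditions on the order of contact of the active constraints. These conditions are also sufficient.

We then allow an arbitrary measure and a different scalar barrier for each constraint. For the same programs, a self-concordant barrier of this type exists if and only if $n=2$ or the feasible set is a polyhedron. The negative part follows from a local obstruction that needs only a twice continuously differentiable piece of the boundary. The positive part follows from an explicit planar barrier whose parameter is an absolute constant.

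**AMS subject classification.** Primary: 90C34, 90C51.

**Key words.** Interior method, semi-infinite program, self-concordance, integral barrier.

## 1. Introduction

A natural way to extend interior-point methods to infinitely many constraints is to replace sums over the constraints by integrals, see [5, 12, 14]. Jarre [7, Theorem 1] found a basic difficulty with this approach. For one wedge in the plane, no scalar barrier, integrated with respect to Lebesgue measure, gives a self-concordant barrier. His discussion suggests, without a general theorem, that such failure is the rule, and it mentions other measures as a possible remedy in some examples.

Self-concordant barriers of other forms do exist. The universal barrier [9] has parameter $n$ [8], and Faybusovich [4] computed it for cones generated by Chebyshev systems. Integral barriers nevertheless remain in use, since they are simple to evaluate. Sufficiently high negative powers of the slack are known to make the integral blow up at the boundary [1, 13], but this does not give self-concordance. We know of no earlier characterization of the problems for which an integral barrier can be self-concordant.

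We consider the problem

$$\text{minimize}\quad c^Tx\quad\text{s.t.}\quad d_x(t):=b(t)-a(t)^Tx\ge0\quad\text{for } t\in[0,1], \tag{1}$$

with feasible set

$$\mathcal S:=\{x\in\mathbb R^n\mid d_x\ge 0\text{ on }[0,1]\}. \tag{2}$$

**Assumption 1** *The functions $a,b$ are real analytic on a neighbourhood of $[0,1]$, the vectors $a(t)$ span $\mathbb R^n$ with $n\ge2$, and there is a point $x_0$ with $d_{x_0}>0$ on $[0,1]$.*

The spanning condition says that $\mathcal S$ contains no line. Under Assumption 1 the interior of $\mathcal S$ consists of the points $x$ with $d_x>0$.

A *kernel* is a convex nonincreasing function $\phi$ on $(0,\infty)$ with $\phi(s)\to\infty$ as $s\to0$. The functions studied in [7] are

$$\varphi(x)=\int_0^1\phi(d_x(t))\,dt. \tag{3}$$

More generally, let $\mathcal S\ne\mathbb R^n$ be any closed convex set with an interior point $x_0$. A function on $\operatorname{int}\mathcal S$ is *of integral type* if

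$$\varphi(x)=\int_T\phi_t(\ell_t(x))\,d\mu(t). \tag{4}$$

Here $\mu$ is any nonnegative measure on any set $T$, each $\ell_t$ is affine, each $\phi_t$ is finite and convex on $\ell_t(\operatorname{int}\mathcal S)$, and the integrand is integrable for every $x\in\operatorname{int}\mathcal S$. This allows densities, point masses, and rescaled or redundant constraints.

A convex $C^3$ function on $\operatorname{int}\mathcal S$ is a *$\vartheta$-self-concordant barrier*, $\vartheta\ge1$, if it tends to infinity at $\partial\mathcal S$ and satisfies

$$|\nabla^3\varphi(x)[h,h,h]|\le2\,\nabla^2\varphi(x)[h,h]^{3/2}, \tag{5}$$

$$(\nabla\varphi(x)[h])^2\le\vartheta\,\nabla^2\varphi(x)[h,h]. \tag{6}$$

We use some standard consequences. Condition (6) says that $e^{-\varphi/\vartheta}$ is concave. Hence (6) alone gives, for $x\in\operatorname{int}\mathcal S$, $y\in\mathcal S$ and $0<\theta\le1$,

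$$\varphi(y+\theta(x-y))\le\varphi(x)+\vartheta\log\frac1\theta,\qquad \nabla\varphi(x)[y-x]\le\vartheta. \tag{7}$$

Put $|h|_x:=\inf\{1/\tau\mid \tau>0,\ x\pm\tau h\in\mathcal S\}$. By [9, Theorem 2.1.1], a self-concordant barrier satisfies

$$\nabla^2\varphi(x)[h,h]\ge|h|_x^2. \tag{8}$$

Let $\bar\varphi(x):=\varphi(x)-\varphi(x_0)-\nabla\varphi(x_0)[x-x_0]$. Inequality (8) alone implies

$$\bar\varphi(x)\ge\log\frac{\operatorname{dist}(x_0,\partial\mathcal S)}{\operatorname{dist}(x,\partial\mathcal S)}-1. \tag{9}$$

Indeed, if $x=x_0+\theta(y-x_0)$ with $y\in\partial\mathcal S$, two integrations give $\bar\varphi(x)\ge-\log(1-\theta)-\theta$, and the distance to the boundary is concave on $\mathcal S$. If the ray from $x_0$ through $x$ misses the boundary, the right side of (9) is negative.

Conversely, suppose that a $C^3$ function $F$ satisfies

$$|\nabla F(x)[h]|\le\alpha|h|_x,\qquad \nabla^2F(x)[h,h]\ge\frac{|h|_x^2}{\beta^2},\qquad |\nabla^3F(x)[h,h,h]|\le3|h|_x\nabla^2F(x)[h,h]. \tag{10}$$

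Then $\frac94\beta^2F$ satisfies (5), (8), and (6) with $\vartheta=\frac94\alpha^2\beta^4$. By (9) it is a self-concordant barrier.

Section 2 gives, under Assumption 1, necessary and sufficient conditions for some function (3) to be a self-concordant barrier. This contains Jarre's theorem. Section 3 finds a local property of the boundary that excludes all self-concordant barriers of the form (4). Section 4 constructs one for every closed planar convex set with nonempty interior and no line. Section 5 concludes that, under Assumption 1, a self-concordant barrier of integral type exists exactly when $n=2$ or $\mathcal S$ is a polyhedron.

From now on, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Integral barrier functions with a single kernel

Assumption 1 holds in this section. For $x\in\partial\mathcal S$, let $k(x)$ be the largest order of a zero of $d_x$ in $[0,1]$, with $k(x)=\infty$ if $d_x\equiv0$. We consider three conditions.

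- **(A)** $\mathcal S$ is bounded.
- **(B)** $k(x)$ has the same value $k$ at all $x\in\partial\mathcal S$.
- **(C)** If $x,y\in\mathcal S$ and both $d_x$ and $d_y$ have a zero of order $k$ at the same $t$, then $d_x^{(k)}(t)=d_y^{(k)}(t)$.

At most one point has $d_x\equiv0$, so the number $k$ in (B) is finite.

**The conditions are necessary.** Let (3) be a $\vartheta$-self-concordant barrier. Put $\delta=\min d_{x_0}$, and let $\phi'$ denote the right derivative.

1.) Suppose that $\mathcal S$ is unbounded. Its recession cone is pointed, so it has an extreme ray $\mathbb R_+e$. The function $-a(t)^Te$ is positive except at finitely many points. Put $x_\lambda=x_0+\lambda e$. For $\lambda\ge1$, (7) and the convexity of $\phi$ give

$$\vartheta\log2\ge\varphi(x_\lambda)-\varphi(x_{2\lambda})\ge\lambda\,|\phi'(C\lambda)|\int_0^1(-a(t)^Te)\,dt.$$

Hence $|\phi'(s)|\le C/s$ for $s\ge\delta/2$.

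Fix $h$ not parallel to $e$ and put $h_\lambda=h/|h|_{x_\lambda}$, so that $x_\lambda\pm h_\lambda\in\mathcal S$. Then $h_\lambda/\lambda\to0$ as $\lambda\to\infty$. Otherwise $e\pm ch$ would be recession directions, contrary to extremality. The functions $q_\lambda=a^Th_\lambda/d_{x_\lambda}$ are therefore bounded by one in modulus and tend to zero almost everywhere. It follows that

$$|\varphi(x_\lambda\pm h_\lambda/2)-\varphi(x_\lambda)|\le C\int_0^1|q_\lambda|\,dt\to0 .$$

But one of $x_\lambda\pm h_\lambda$ is a boundary point, so $|h_\lambda|_x\ge2/3$ on the segment between $x_\lambda\pm h_\lambda/2$. By (8),

$$\varphi(x_\lambda+h_\lambda/2)+\varphi(x_\lambda-h_\lambda/2)-2\varphi(x_\lambda)\ge1/9 .$$

This contradiction proves (A).

2.) For fixed $x\in\partial\mathcal S$ and small $\epsilon>0$, put

$$x_\epsilon=x+\epsilon(x_0-x),\qquad \Phi_x(\epsilon)=\int_0^1\phi(\epsilon+d_x(t))\,dt .$$

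Where $d_x\le\delta/2$, we have $\epsilon/C\le d_{x_\epsilon}-d_x\le C\epsilon$. Elsewhere the integrands of $\Phi_x(\epsilon)$ and $\varphi(x_\epsilon)$ stay bounded. Thus

$$\varphi(x_{C\epsilon})-O(1)\le\Phi_x(\epsilon)\le\varphi(x_{\epsilon/C})+O(1).$$

Together with (7) and (9), this gives

$$\Phi_x(\epsilon)=\varphi(x_\epsilon)+O(1),\qquad \log\frac1\epsilon-O(1)\le\Phi_x(\epsilon)\le\vartheta\log\frac1\epsilon+O(1). \tag{11}$$

Let $m_x(s)$ be the Lebesgue measure of $\{t\in[0,1]\mid d_x(t)\le s\}$. For every fixed $s_0>0$, Fubini's theorem gives

$$\Phi_x(\epsilon)=\int_0^{s_0}|\phi'(\epsilon+s)|\,m_x(s)\,ds+O(1).$$

Consequently, if $m_x(s)/m_y(s)$ has a finite limit as $s\to0$, then $\Phi_x(\epsilon)/\Phi_y(\epsilon)$ has the same limit as $\epsilon\to0$.

If $k(x)=\infty$, then $m_x\equiv1$. If $k=k(x)$ is finite, then

$$m_x(s)\sim\gamma(x)s^{1/k},\qquad\gamma(x)=\sum_t\kappa_t\left|\frac{d_x^{(k)}(t)}{k!}\right|^{-1/k}. \tag{12}$$

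The sum runs over the zeros of order $k$, with $\kappa_t=1$ at the end points and $\kappa_t=2$ otherwise. So $k(x)<k(y)$ would imply $\Phi_x/\Phi_y\to0$, which contradicts (11). This proves (B).

3.) Let $x\ne y$ be as in (C). The open segment between them lies in $\partial\mathcal S$. For $z$ in this segment, $d_z$ lies between two positive multiples of $d_x+d_y$. Its zeros and their orders therefore do not depend on $z$.

For two such points $z,z'$, the points $z_\epsilon,z'_\epsilon$ divide the segment $[x_\epsilon,y_\epsilon]$ in fixed ratios. By (7), $\varphi(z_\epsilon)-\varphi(z'_\epsilon)=O(1)$. Now (11) and (12) give $\gamma(z)=\gamma(z')$.

Each term of $\gamma(z)$ is a negative power of a positive affine function on the segment. It is strictly convex unless that affine function is constant. Since the sum is constant, every term is constant. This proves (C).

**The conditions are sufficient.** Assume (A), (B), (C), and let $F(x)=\int_0^1d_x^{-1/k}dt$. Take $x\in\operatorname{int}\mathcal S$ and $h$ with $|h|_x=1$. Write $d=d_x$ and $g=a^Th$, so that $|g|\le d$. The third inequality in (10) holds because $2+1/k\le3$. For the other two we must show, uniformly in $x$ and $h$, that

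$$\int_0^1 d^{-2-1/k}g^2\,dt\ge c,\qquad\int_0^1d^{-1-1/k}|g|\,dt\le C. \tag{13}$$

By (A), the derivatives up to order $k+1$ of $g$ and of all $d_y$, $y\in\mathcal S$, are uniformly bounded. Given $t_0\in[0,1]$ and $0<r\le1$, let $I_r=[t_0-r,t_0+r]\cap[0,1]$. For each of these functions $u$, Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give

$$|u|\le Cr^k\text{ on }I_r\quad\Longrightarrow\quad|u^{(i)}|\le C'r^{k-i}\text{ on }I_r\quad(0\le i\le k). \tag{14}$$

*The lower bound.* We may assume that $y=x+h\in\partial\mathcal S$. Let $t_0$ be a zero of $d_y=d-g$ of order $k$. Then $g(t_0)=d(t_0)>0$. Let $L$ be a uniform bound for $|g|$. By continuity there is an $r\in(0,1]$ with $\max_{I_r}|g|=Lr^k$.

On $I_r$ we have $d=d_y+g\le Cr^k$. By (14), $|g|\ge Lr^k/2$ on a subinterval of length $cr$. Integration over this subinterval gives the first bound in (13).

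*The upper bound.* By compactness it suffices to treat $x$ near a given $\bar x\in\mathcal S$, and to integrate over a small compact interval $J$ that is a neighbourhood in $[0,1]$ of a given $\bar t$. By the Weierstrass preparation theorem, on a neighbourhood of $J$ the function $d$ lies between two fixed positive multiples of $\prod_{i=1}^j|t-z_i|$. Here $j\le k$ is the order of $d_{\bar x}$ at $\bar t$, and the complex numbers $z_i$ tend to $\bar t$ as $x\to\bar x$.

The case $j=0$ is trivial. For $0<j<k$ the integrand is at most $d^{-1/k}\le C\sum_i|t-z_i|^{-j/k}$, whose integral is bounded.

Let $j=k$. Put $r=\min_{t\in J}\max_i|t-z_i|$, and let the minimum be attained at $t_0$. The number $r$ is positive and small. At each $t\in J$ at least one factor is at least $r$, so

$$d^{-1/k}\le Cr^{-1/k}\sum_i|t-z_i|^{-(k-1)/k}.$$

The integral over the part of $J$ with $|t-t_0|\le2r$ is thus bounded.

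On $I_r$ the functions $|g|$ and $d_{x\pm h}$ are at most $2d\le Cr^k$, so (14) applies to them. On the compact subanalytic set $\mathcal S\times\mathcal S\times[0,1]$, consider the continuous subanalytic functions

$$f_1(y,y',t)=|d_y^{(k)}(t)-d_{y'}^{(k)}(t)|,\qquad f_2(y,y',t)=\sum_{i<k}\big(|d_y^{(i)}(t)|+|d_{y'}^{(i)}(t)|\big).$$

By (B) and (C), $f_1$ vanishes wherever $f_2$ does. The Łojasiewicz inequality [2, Theorem 6.4] then states that $f_1\le Cf_2^\omega$ for some $\omega>0$. At the point $(x+h,x-h,t_0)$ it gives $|g^{(k)}(t_0)|\le Cr^\omega$.

For $t\in J$ with $\rho=|t-t_0|\ge2r$, the factorization and Taylor's formula now yield

$$d(t)\ge c\rho^k,\qquad|g(t)|\le C(r\rho^{k-1}+r^\omega\rho^k+\rho^{k+1}).$$

The remaining integral is at most $C\int_r^1(r\rho^{-2}+r^\omega\rho^{-1}+1)\,d\rho\le C$. This proves (13), and with it the following theorem.

**Theorem 1** *Under Assumption 1, there is a kernel $\phi$ for which (3) is a self-concordant barrier for $\mathcal S$ if and only if (A), (B) and (C) hold. In that case $\phi(s)=Ms^{-1/k}$ is such a kernel for every sufficiently large $M$.*

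### Discussion

Jarre's example is $d_x(t)=x_1(t-\frac12)^2+x_2$. It violates both (A) and (B), so Theorem 1 of [7] is a special case.

Two ideas used above come from the discussion in [7]. The first is that the kernel $s^{-1/2}$ produces logarithmic growth at a zero of order two. The second is that orders two and four should be incompatible, for which the estimates are omitted there.

The conditions can be met. For the disc, with $d_x(t)=1-x_1\cos2\pi t-x_2\sin2\pi t$, they hold with $k=2$.

Theorem 1 depends on how $\mathcal S$ is described. In Jarre's example, point masses at $t=0$ and $t=\frac12$ give the usual logarithmic barrier of the wedge. We next turn to an obstruction that no such change can remove.

## 3. An obstruction for all kernels and measures

In this section $\mathcal S\subset\mathbb R^n$ is any closed convex set with an interior point $x_0$. We call $\bar x\in\partial\mathcal S$ a *fan point* if

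- near $\bar x$, the boundary is a $C^2$ hypersurface whose unit normal map has constant rank $r$, and
- in every neighbourhood of $\bar x$, the normals span a space of dimension greater than $r+1$.

Necessarily $1\le r\le n-2$. Every nonzero boundary point of a circular cone in $\mathbb R^3$ is a fan point, whereas a circular cylinder has none.

A *hinge* is a function $\ell_+=\max\{\ell,0\}$ with $\ell$ affine. We prove an inequality for hinges near a fan point and transfer it to (4) by the next lemma. That convex functions of linear forms satisfy more linear inequalities than general convex functions is familiar from the theory of convex orders, see [11].

**Lemma 1** *If $\varphi$ is differentiable and of integral type, then $\bar\varphi$ is a locally uniform limit on $\operatorname{int}\mathcal S$ of finite sums of hinges.*

*Proof.* Let $\mathcal H$ be the convex cone of functions that are an affine function plus a finite sum of hinges. On a finite set $X\subset\operatorname{int}\mathcal S$, each $\phi_t\circ\ell_t$ agrees with a member of $\mathcal H$, by piecewise linear interpolation of $\phi_t$. A linear functional on $\mathbb R^X$ that is nonnegative on $\mathcal H|_X$ is therefore nonnegative at $\varphi|_X$. So $\varphi|_X$ lies in the closure of $\mathcal H|_X$.

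Exhausting a countable dense set, we obtain $\varphi_j\in\mathcal H$ that converge to $\varphi$ on that set, and hence locally uniformly [10, Theorem 10.8]. Since $\ell_+=\ell+(-\ell)_+$, we may assume that all hinges in $\varphi_j$ vanish at $x_0$. The affine part of $\varphi_j$ then supports $\varphi_j$ at $x_0$, so it converges to the tangent of $\varphi$ at $x_0$. ∎

**Coordinates near a fan point.** Fix a neighbourhood $U$ of a fan point $\bar x$. Choose coordinates $(u,z,\xi)\in\mathbb R^r\times\mathbb R^{n-1-r}\times\mathbb R$ centred at $\bar x$, in which $\mathcal S$ is locally given by $\xi\ge f(u,z)$. Here $f$ is convex and $C^2$, its Hessian has rank $r$, and $f_{uu}\succ0$.

We use $p=f_u$ and $z$ as local coordinates and put $H(p,z)=p^Tu-f(u,z)$. Then $H_p=u$ and $H_z=-f_z$. Thus $H$ is $C^2$, and

$$H_{pp}=f_{uu}^{-1}\succ0,\qquad H_{zz}=-(f_{zz}-f_{zu}f_{uu}^{-1}f_{uz})=0.$$

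On a product of small balls we therefore have $H=H_0(p)+\sum_iz_iH_i(p)$. The outer normal is proportional to $(p,-H_1(p),\dots,-H_{n-1-r}(p),-1)$. If all $H_i$ with $i\ge1$ were affine, the normals would lie in a space of dimension $r+1$. Hence $\nabla^2H_i(p_0)\ne0$ for some $i\ge1$ and some $p_0$.

We set the other components of $z$ to zero and work in the resulting affine subspace. From now on $z$ is a scalar, rescaled so that $H(p,z)$ is defined for $|z|\le2$. The points

$$P(p,z)=(H_p,\ z,\ p^TH_p-H)$$

lie in $U\cap\partial\mathcal S$ and depend affinely on $z$.

Put $R_z=H_{pp}(p_0,z)$ and $\sigma_z=(\det R_z)^{1/(r+2)}$. The eigenvalues $\lambda_i$ of $R_0^{-1}(R_1-R_0)$ lie in $(-1,1)$ and are not all zero. The inequality of the arithmetic and geometric means, applied to the numbers $1,1,1\pm\lambda_1,\dots,1\pm\lambda_r$, gives $\sigma_{\pm1}/\sigma_0<1\pm\sum_i\lambda_i/(r+2)$. So $\sigma_1+\sigma_{-1}<2\sigma_0$, and we can fix $\eta>0$ such that

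$$\gamma_\pm:=(1+\eta)^{r+2}\frac{\sigma_{\pm1}}{2\sigma_0}\quad\text{satisfy}\quad\gamma_++\gamma_-<1. \tag{15}$$

Let $B$ be the closed ball of radius $2\rho$ about $p_0$, with $\rho$ so small that

$$(1+\eta)^{-1}R_z\preceq H_{pp}(p,z)\preceq(1+\eta)R_z\qquad(p\in B,\ |z|\le2). \tag{16}$$

Let $e$ be the unit vector in the $\xi$-direction. Choose $\tau_0>0$ such that $P(p,z)+\tau e\in\operatorname{int}\mathcal S$ for these $p,z$ and for $0<\tau\le2\tau_0$. With $w(p)=(\rho-\|p-p_0\|)_+^2$, define

$$I_z(g)=\int_Bw(p)\,g(P(p,z))\,dp,\qquad E(g)=\sum_{z=-1,0,1}\int_B\int_0^{\tau_0}g(P(p,z)+\tau e)\,d\tau\,dp .$$

**Lemma 2** *There is a constant $C$ such that every hinge $g$ satisfies*

$$I_0(g)\le\gamma_+I_1(g)+\gamma_-I_{-1}(g)+C\,E(g). \tag{17}$$

*Proof.* Suppose that for every $j$ some $g_j=(\ell_j)_+$ violates (17) with $C=j$. Normalize the coefficient vector of $\ell_j$ in the variables $(u,z,\xi)$, including the constant term, and pass to a limit $\ell\ne0$.

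Since $E(g_j)\le I_0(g_j)/j\to0$, we have $\ell\le0$ at all points that occur in $E$. Since $I_0(g_j)>0$, there is a $p^*$ with $\|p^*-p_0\|\le\rho$ and $\ell(P(p^*,0))=0$. The affine function $\ell(P(p^*,\cdot))$ is nonpositive at $\pm1$, so it vanishes identically.

Write $\ell=v^Tu-\beta\xi+(\text{an affine function of }z)$. The function $\ell(P(\cdot,0))$ has an interior maximum at $p^*$. This gives $H_{pp}(v-\beta p^*)=0$, and hence

$$\ell=\beta\,\big((p^*)^Tu-\xi-H(p^*,z)\big).$$

Here $\beta>0$, because $\ell\neq0$ and $\ell(P(p^*,0)+\tau_0e)\le0$.

Inequality (17) is homogeneous in $g$. For large $j$ we may therefore rescale $\ell_j$ to the form

$$\ell_j=q^Tu-\xi-H(q,z)+m(z),$$

where $q=q_j\to p^*$ and the affine function $m=m_j$ tends to zero. Then

$$\ell_j(P(p,z)+\tau e)=m(z)-\tau-D_z(p),\qquad D_z(p)=H(q,z)-H(p,z)-H_p(p,z)^T(q-p).$$

By (16), $D_z(p)$ differs from $\frac12(p-q)^TR_z(p-q)$ by a factor of at most $1+\eta$. For large $j$, the sublevel sets of this quadratic at height $(1+\eta)m(z)$ lie in $B$. Hence for $z\in\{-1,0,1\}$ and $\tau\ge0$ the integral

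$$V_z(\tau)=\int_B(m(z)-\tau-D_z(p))_+\,dp$$

differs by a factor of at most $(1+\eta)^{r/2}$ from

$$\kappa\left(\frac{(m(z)-\tau)_+}{\sigma_z}\right)^{1+r/2},\qquad\text{where }\kappa=\int_{\mathbb R^r}\big(1-\tfrac12\|p\|^2\big)_+dp. \tag{18}$$

As $m$ is affine,

$$\frac{m(0)}{\sigma_0}=\frac{\sigma_1}{2\sigma_0}\frac{m(1)}{\sigma_1}+\frac{\sigma_{-1}}{2\sigma_0}\frac{m(-1)}{\sigma_{-1}}.$$

The two weights have sum less than one, and $s\mapsto s_+^{1+r/2}$ is convex and vanishes at zero. Thus (18) gives

$$V_0(0)\le(1+\eta)^r\Big(\frac{\sigma_1}{2\sigma_0}V_1(0)+\frac{\sigma_{-1}}{2\sigma_0}V_{-1}(0)\Big). \tag{19}$$

It remains to insert the weight $w$. Integrating (18) over $\tau$ gives $E(g_j)\ge c\,m(z)_+^{2+r/2}$. Moreover $\|p-q\|^2\le Cm(z)$ wherever $D_z(p)<m(z)$. Therefore

$$\int_B\|p-q\|^2(m(z)-D_z(p))_+\,dp\le C\,E(g_j).$$

Since $\sqrt w$ has Lipschitz constant one, $w(p)\le(1+\eta)w(q)+(1+1/\eta)\|p-q\|^2$, and likewise with $p$ and $q$ exchanged. It follows that

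$$I_0(g_j)\le(1+\eta)w(q)V_0(0)+C\,E(g_j),\qquad w(q)V_{\pm1}(0)\le(1+\eta)I_{\pm1}(g_j)+C\,E(g_j).$$

With (19) this gives (17) for all large $j$, with a constant independent of $j$. This is a contradiction. ∎

Now let $\varphi$ be a $C^2$ function of integral type that satisfies (6). For $0<\epsilon\le\tau_0$, put $g_\epsilon=\bar\varphi(\cdot+\epsilon e)$. Translates of hinges are hinges, so $g_\epsilon$ satisfies (17) by Lemmas 1 and 2. The constants below do not depend on $\varphi$, $\vartheta$ or $\epsilon$.

By (7) we have $\|\nabla\varphi(x_0)\|\le C\vartheta$, and $\varphi\le\varphi(x_0)+C\vartheta$ on the compact set of interior points $P(p,z)+2\tau_0e$. Applying (7) once more gives

$$\bar\varphi(P(p,z)+\tau e)\le C\vartheta+\vartheta\log(2\tau_0/\tau)\qquad(0<\tau\le2\tau_0).$$

Hence $E(g_\epsilon)\le C\vartheta$.

Next, $P(p,\pm1)+\epsilon e$ is the midpoint of $P(p,0)+\epsilon e$ and $P(p,\pm2)+\epsilon e$. So (7) gives $I_{\pm1}(g_\epsilon)\le I_0(g_\epsilon)+C\vartheta$. We insert both bounds in (17) and use (15) to obtain

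$$\int_Bw(p)\,\bar\varphi(P(p,0)+\epsilon e)\,dp\le C\vartheta\qquad(0<\epsilon\le\tau_0). \tag{20}$$

Thus $\varphi$ stays bounded on average as a piece of the boundary is approached.

**Theorem 2** *Let $\mathcal S$ be a closed convex set with nonempty interior and a fan point $\bar x$.*

*(i) No $C^2$ function of integral type both satisfies (6) and tends to infinity at $\partial\mathcal S$. In particular, $\mathcal S$ has no self-concordant barrier of integral type.*

*(ii) For each neighbourhood $U$ of $\bar x$ there is a $c>0$ with the following property. Let $\mathcal S'\supset\mathcal S$ be closed and convex, and let every point of $U\cap\partial\mathcal S$ be within distance $\epsilon>0$ of $\partial\mathcal S'$. Then every $\vartheta$-self-concordant barrier of integral type for $\mathcal S'$ has $\vartheta\ge c\log(1/\epsilon)$.*

*Proof.* Since $\bar\varphi\ge0$, part (i) follows from (20) and Fatou's lemma.

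In (ii) we may assume $\epsilon\le\tau_0$, because $\vartheta\ge1$. The restriction of the barrier to $\operatorname{int}\mathcal S$ satisfies (20). The points $P(p,0)+\epsilon e$ are within $2\epsilon$ of $\partial\mathcal S'$, and $\operatorname{dist}(x_0,\partial\mathcal S')\ge\operatorname{dist}(x_0,\partial\mathcal S)$. So (9), applied to $\mathcal S'$, gives $\bar\varphi\ge\log(1/\epsilon)-C$ at these points. Comparison with (20) proves the claim. ∎

### Discussion

Theorem 2 applies to the second-order cone in $\mathbb R^n$, $n\ge3$, where $r=n-2$. It also applies to the cone of positive semidefinite matrices of order $m\ge2$. At matrices of rank $m-1$ the normals are $-vv^T$, so $r=m-1$, while the normals span $m(m+1)/2$ dimensions. As the obstruction is local, it persists when further constraints are added that leave a neighbourhood of $\bar x$ unchanged.

For problem (1) with data that are only $C^2$, there is a test at a single point. Suppose that $\bar x\in\mathcal S$ has exactly one active index $\bar t\in(0,1)$, that $d_{\bar x}''(\bar t)>0$, and that $a(\bar t),a'(\bar t),a''(\bar t)$ are linearly independent. Then $\bar x$ is a fan point.

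To see this, we use local reduction [6], as in [7, Section 3]. Near $\bar x$, the minimizer $\hat t(x)$ of $d_x$ is $C^1$ with gradient $a'(\hat t)/d_x''(\hat t)$. The boundary is the zero set of the function $-d_x(\hat t(x))$, whose gradient is $a(\hat t(x))$. So the boundary is $C^2$, its normal map has rank one, and the normals near $\bar x$ span at least three dimensions.

For example, the test applies to $d_x(t)=1+x_1\cos2\pi t+x_2\sin2\pi t+x_3\cos4\pi t$ at $\bar x=(1,0,0)$.

If a problem that passes this test is discretized on a uniform grid of $m$ points, then part (ii) applies with $\epsilon=O(1/m)$. Hence $\vartheta\ge c\log m$, however the weights and kernels on the grid are chosen.

## 4. An integral barrier function for planar sets

Let $\mathcal S\subset\mathbb R^2$ be closed and convex, with an interior point $x_0$ and without lines. No smoothness is assumed. We build the kernels from the areas of caps of $\mathcal S$.

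For a unit vector $\nu$, put $s_\nu(x)=\sup_{y\in\mathcal S}\nu^T(y-x)$. Let $N$ be the set of unit vectors with $\nu^Te<0$ for all recession directions $e\ne0$. If $\mathcal S$ is bounded, $N$ is the whole circle. Otherwise it is an open arc, and $s_\nu$ can be finite only for $\nu$ in its closure. Let $N_0$ be the set of end points of $N$ for which $s_\nu$ is finite. It has at most two elements.

For $\nu\in N$, let $A_\nu(s)$ be the area of the compact cap $\{y\in\mathcal S\mid s_\nu(y)\le s\}$, and put $w_\nu=\sup_{\mathcal S}s_\nu\le\infty$. On $(0,w_\nu)$ the chord length $A_\nu'$ is positive and concave, so $A_\nu(s)\ge\frac s2\sup_{(0,s]}A_\nu'$. Hence

$$sA_\nu'(s)\le2A_\nu(s),\qquad A_\nu(r)\ge\frac r{2s}A_\nu(s)\qquad(0<s\le r<w_\nu). \tag{21}$$

Define $\phi_\nu$ by

$$\phi_\nu'(s)=-\int_s^{w_\nu}\frac{dr}{rA_\nu(r)}\quad(0<s<w_\nu),\qquad\phi_\nu(s_\nu(x_0))=0,$$

and extend it continuously by a constant for $s\ge w_\nu$. Since $A_\nu(s)=O(s)$ as $s\to0$, this is a kernel. By (21), on $(0,w_\nu)$ we have

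$$|\phi_\nu'(s)|\le\frac2{A_\nu(s)},\qquad\phi_\nu''(s)=\frac1{sA_\nu(s)},\qquad|\phi_\nu'''(s)|\le\frac3s\phi_\nu''(s). \tag{22}$$

Let $\Gamma$ be the set of boundary points $y$ whose outer unit normal $\nu(y)$ is unique and belongs to $N$. With $dy$ denoting arc length, put

$$F(x)=\int_\Gamma\phi_{\nu(y)}(s_{\nu(y)}(x))\,dy-\sum_{\nu\in N_0}\log s_\nu(x). \tag{23}$$

**Lemma 3** *Let $x\in\operatorname{int}\mathcal S$ and $|h|_x=1$. For $y\in\Gamma$ write $\nu=\nu(y)$ and $A(y)=A_\nu(s_\nu(x))$. Then*

$$\int_\Gamma\frac{(\nu^Th)_+}{A(y)}\,dy\le4, \tag{24}$$

$$\int_\Gamma\frac{(\nu^Th)^2}{s_\nu(x)A(y)}\,dy+\sum_{\nu\in N_0}\frac{(\nu^Th)^2}{s_\nu(x)^2}\ge\frac1{16}. \tag{25}$$

*Proof.* An invertible affine map multiplies $(\nu^Th)\,dy$ and $A(y)$ by the same factor, and it preserves $\nu^Th/s_\nu(x)$. We may therefore use coordinates $(u,v)$ with $x=0$ and $h=(1,0)$.

The part of the boundary with $\nu^Th>0$ is the graph $u=g(v)$ of a concave function. For almost every $v$ the normal there is proportional to $(1,\tau(v))$, where $\tau(v)=-g'(v)$. Furthermore $(\nu^Th)\,dy=dv$, and at a point with normal direction $(1,\tau)$ the number $A$ is the area of $\mathcal S\cap\{u+\tau v\ge0\}$.

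*Proof of (24).* Intersecting $\mathcal S$ with a large disc can only decrease the cap areas. By monotone convergence we may thus assume that $\mathcal S$ is bounded. By symmetry it suffices to show that the part of the graph with $v>0$ contributes at most 2.

Let $\bar v=\max_{\mathcal S}v$. After a shear that fixes $h$, we have $g(\bar v)=0$ and $g(0)\ge1$. Then $\mathcal S$ contains the region $0\le v\le\bar v$, $0\le u\le g(v)$. For $\tau\le0$ put

$$G(\tau)=\int_0^{\bar v}(g(v)+\tau v)_+\,dv,\qquad\sigma(\tau)=\max_{0\le v\le\bar v}(g(v)+\tau v)\ge1.$$

At the point $(g(v),v)$ we have $A\ge G(\min\{\tau(v),0\})$.

Let $[0,V]\subset[0,\bar v]$ be the interval on which $g(v)+\tau v\ge0$. Then $G'(\tau)=V^2/2$, and $G(\tau)\ge V\sigma(\tau)/2$ by concavity. Hence

$$\frac{G'}{G^2}\le\frac2{\sigma^2},\qquad\frac{\bar v}{G(0)}\le\frac2{\sigma(0)}.$$

For almost every $\tau$, the set $\{v\in(0,\bar v)\mid\tau(v)<\tau\}$ has measure $\sigma'(\tau)$. Fubini's theorem now gives

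$$\int_0^{\bar v}\frac{dv}{G(\min\{\tau(v),0\})}=\frac{\bar v}{G(0)}+\int_{-\infty}^0\sigma'\frac{G'}{G^2}\,d\tau\le\frac2{\sigma(0)}+\int_{-\infty}^0\frac{2\sigma'}{\sigma^2}\,d\tau\le2 .$$

*Proof of (25).* Replacing $h$ by $-h$ if necessary, we may assume that $(1,0)\in\partial\mathcal S$. After a shear, $\mathcal S\subset\{u\le1\}$. This time put $\sigma(\tau)=\sup_{\mathcal S}(u+\tau v)$. Then $\sigma(0)=1$, and $\nu^Th/s_\nu(x)=1/\sigma(\tau)$ when $\nu$ has the direction $(1,\tau)$.

The set $\{\sigma\le2\}$ is a compact interval $[\tau_-,\tau_+]$ containing zero. If one of the directions $(1,\tau_\pm)$ is not in $N$, then it is in $N_0$ and contributes at least $1/4$ to (25).

Otherwise $\sigma$ is continuous near $\tau_\pm$. Then $\sigma(\tau_\pm)=2$ and $\tau_-<0<\tau_+$. By reflection we may assume $\tau_+\le|\tau_-|$. For $0\le\tau<\tau_+$, the points of the cap $\mathcal S\cap\{u+\tau v\ge0\}$ satisfy

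$$0\le u+\tau v\le2,\qquad(\tau_+-\tau)v\le2,\qquad(\tau_--\tau)v\le2 .$$

Thus $|v|\le2/(\tau_+-\tau)$ on the cap, and its area is at most $8/(\tau_+-\tau)$. For $v>0$ we have $\tau(v)\ge0$. The integral in (25) is therefore at least

$$\frac1{16}\int_{v>0}(\tau_++g'(v))_+\,dv=\frac{\sigma(\tau_+)-g(0)}{16}=\frac1{16}.\qquad∎$$

We can now verify (10) for $F$. On a compact subset of $\operatorname{int}\mathcal S$ we have $s_\nu(x)\ge\theta s_\nu(x_0)\ge c$ for some $\theta\in(0,1)$, uniformly in $\nu$. By (21), $A_\nu(s_\nu(x))\ge\theta^2A_\nu(s_\nu(x_0))$. So by (22), the first three derivatives of the integrand in (23) are bounded by $C/A_\nu(s_\nu(x_0))$. This bound is integrable, by (24) applied at $x_0$ to the positive and negative coordinate directions. Since the integrand vanishes at $x_0$, the function $F$ is well defined and $C^3$, and we may differentiate under the integral.

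We have $|\nu^Th|\le s_\nu(x)|h|_x$. Hence (22) and (24), applied to $\pm h$, give $|\nabla F(x)[h]|\le(2\cdot4+2)|h|_x$. The second inequality in (10) is (25), with $\beta=4$. The third follows from (22) and the corresponding bound for the logarithm. So (10) holds with $\alpha=10$ and $\beta=4$, and we have proved the following result.

**Theorem 3** *For every closed convex set $\mathcal S\subset\mathbb R^2$ with nonempty interior and without lines, the function $36F$, with $F$ given by (23), is a self-concordant barrier of integral type with parameter $\vartheta=57600$.*

We have not tried to optimize this constant.

## 5. Existence of an integral barrier function

We return to problem (1) under Assumption 1. For $y\in\partial\mathcal S$, let $t(y)$ be the smallest active index. The map $t(\cdot)$ is lower semicontinuous. The vector $a(t(y))$ is an outer normal at $y$, and it is nonzero because $d_{x_0}>0$. We distinguish three cases.

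1.) *$\mathcal S$ is a polyhedron.* At a relative interior point $y$ of a facet, the constraint with index $t(y)$ defines that facet. The logarithmic barrier of $\mathcal S$ is therefore of the form

$$\varphi(x)=\int_{[0,1]}\phi_t(d_x(t))\,d\mu(t), \tag{26}$$

with kernels $\phi_t$ and a Borel measure $\mu$.

2.) *$n=2$.* We show that (23) has the form (26). For its integral part, let $\mu$ be the image of arc length on $\Gamma$ under $t(\cdot)$. Put $\phi_t(s)=\phi_\nu(s/\|a(t)\|)$ whenever $\nu=a(t)/\|a(t)\|\in N$.

For $\nu\in N_0$, choose a recession direction $e\ne0$ with $\nu^Te=0$ and a point $y\in\mathbb R^2$ with $s_\nu(y)=0$. The point $y+\nu/j+je$ is infeasible, so it violates some constraint $t_j$. Since $a(t_j)^Te\le0$, any limit point $t$ of the $t_j$ satisfies $a(t)^Te=0$ and $d_y(t)\le0$. Thus $d_x(t)=\lambda s_\nu(x)+d_y(t)$ for some $\lambda$ and all $x$.

From $\inf_{\mathcal S}s_\nu=0$ we get $d_y(t)=0$, and from $d_{x_0}>0$ we get $\lambda>0$. So each logarithmic term in (23) is given by a point mass at one of the original constraints.

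3.) *$n\ge3$ and $\mathcal S$ is not a polyhedron.* We show that there is a fan point. The set $\partial\mathcal S$ and the map $t(\cdot)$ are definable in the o-minimal structure generated by restricted analytic functions. By cell decomposition [3, Section 4], $\partial\mathcal S$ is a finite union of connected $C^2$ submanifolds, on each of which $t(\cdot)$ is $C^2$. Those of dimension $n-1$ are relatively open in $\partial\mathcal S$, and their union is dense in it.

Suppose that $t(\cdot)$ were constant on each of these, with values $t_1,\dots,t_m$. Then $\partial\mathcal S$ would lie in the union of the hyperplanes $d_x(t_i)=0$. The open polyhedron $\{x\mid d_x(t_i)>0\text{ for all }i\}$ would contain $x_0$ and miss $\partial\mathcal S$. It would thus lie in $\mathcal S$, and $\mathcal S$ would be its closure. This case is excluded.

So $t(\cdot)$ has nonzero differential on some relatively open $C^2$ piece of the boundary. The vectors $a(t)$ and $a'(t)$ are linearly independent except at finitely many $t$, since $a$ is analytic and does not have constant direction. Choose $\bar x$ in this piece such that they are independent at $t(\bar x)$.

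Near $\bar x$ the normal map $y\mapsto a(t(y))/\|a(t(y))\|$ has rank one. In every neighbourhood of $\bar x$ the indices $t(y)$ fill an interval. By analyticity, the corresponding normals span $\mathbb R^n$. As $n>2$, the point $\bar x$ is a fan point, and Theorem 2 applies.

The three cases together give the classification.

**Theorem 4** *Under Assumption 1, the following statements are equivalent.*

*(i) $\mathcal S$ has a self-concordant barrier of the form (26).*

*(ii) Some $C^2$ function of integral type (4) satisfies (6) for some $\vartheta$ and tends to infinity at $\partial\mathcal S$.*

*(iii) $n=2$ or $\mathcal S$ is a polyhedron.*

*For $n=2$ the barrier in (i) can be chosen with $\vartheta=57600$.*

For nonpolyhedral problems in three or more variables that satisfy Assumption 1, the doubts expressed in [7] are thus confirmed for every measure and every choice of kernels, even if the third-derivative condition (5) is dropped. A self-concordant barrier for such a problem must couple the constraints, as the universal barrier does.
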